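# Cooperation Loss over Multitask Graphs: Sharp Limits for Identical Tasks under Gaussian Gradient Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** When all agents share one task, the analysis of Nassif, Vlaski, Richard, and Sayed implies that Laplacian regularization does not increase the first-order steady-state error of multitask diffusion. That analysis requires smooth Hessians. We determine how much of the conclusion survives without them. We assume costs on $\mathbb{R}^M$ that are strongly convex, have Lipschitz gradients, have condition number at most $\kappa$, and share a minimizer. The gradient noise is additive, i.i.d., isotropic, and Gaussian, and the step-size tends to zero. We show that the largest factor by which cooperation can increase the mean-square deviation is, up to universal constants, $\min\{M^2,\kappa\}$. For costs that are symmetric about the minimizer, it is $\min\{M^2,\kappa^{2/3}\}$. The latter upper bound uses the recent solution of Bourgain's slicing problem. Both orders are attained by identical agents, for which the multitask mode is worse than both the non-cooperative and the single-task modes. In the same setting, we compute the exact worst-case error of each agent on every graph, taken over all costs and dimensions.

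## I. Introduction

The multitask diffusion strategy of [1], [2] combines local stochastic-gradient steps with a graph-Laplacian penalty of strength $\eta$. It moves from non-cooperative learning at $\eta=0$ to single-task learning as $\eta\to\infty$. Its benefit is usually explained as a trade-off, in which regularization filters out gradient noise but introduces a bias when the tasks differ [1], [3].

If the tasks coincide, only the filtering remains. Suppose that $N$ agents share a cost with Hessian $H$ at its minimizer, and that the gradient noise has covariance $\sigma^2I_M$. To first order in the step-size $\mu$, the mean-square deviation (MSD) found in [1, Sec. IV] is

$$
\mathrm{MSD}(\eta)=\frac{\mu\sigma^2}{2N}\sum_{m=1}^N \mathrm{Tr}\big((H+\eta\lambda_mI_M)^{-1}\big), \tag{1}
$$

where the $\lambda_m$ are the Laplacian eigenvalues. This expression decreases with $\eta$.

Expression (1) rests on a Lipschitz condition on the Hessians [1, Assumption 4], which the mean-square stability analysis in [2] does not need. It is therefore natural to ask whether the benefit of regularization also holds without that condition. We show that it does not, and we find the exact order of the possible loss.

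The closest earlier results concern decentralized and federated stochastic gradient descent. Upper bounds that involve the whole spectrum of the combination matrix appear in [4], [5]. Small step-size expansions under bounded third derivatives appear in [6]. The lower bounds for local SGD in [7], [8] use piecewise quadratic costs, on which noise displaces the mean iterate. We borrow this mechanism for our asymmetric costs. It is unavailable for symmetric costs, where the loss must come from the variance alone. To our knowledge, these works do not determine the worst ratio between cooperative and non-cooperative errors on the same costs.

Our proofs replace the linearized model of [1] by a log-concave Gibbs law, using a coupling familiar from Langevin sampling [9]. The effect of even log-concave perturbations on log-concave measures is studied in [10]. The factor $M^2$ below reflects the classical fact that an isotropic convex body has radius $O(M)$ [11]. The exponent $2/3$ uses the slicing theorem of Klartag and Lehec [12], which builds on a bound of Guan.

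**Notation.** The letters $c$ and $C$ denote positive universal constants that may change between occurrences. We write $a_+=\max\{a,0\}$ and $a_-=\max\{-a,0\}$. The operator $\mathrm{col}\{\cdot\}$ stacks vectors. A cost $J$ is *even* if $J(-w)=J(w)$, and *homogeneous* if $J(tw)=t^2J(w)$ for all $t\ge0$.

## II. Multitask diffusion with a common task

### A. Problem formulation and adaptive strategy

Consider a connected graph on $N$ agents with symmetric weights $a_{k\ell}\ge0$ and degrees $d_k=\sum_{\ell\neq k} a_{k\ell}$. Its Laplacian $L$ has eigenvalues $0=\lambda_1<\lambda_2\le\dots\le\lambda_N$. Agent $k$ has a cost $J_k:\mathbb{R}^M\to\mathbb{R}$. With $W=\mathrm{col}\{w_k\}$ and $\mathcal L=L\otimes I_M$, the regularized cost is

$$
U(W)=\sum_{k=1}^NJ_k(w_k)+\frac\eta2W^\top\mathcal LW .
$$

The strategy of [1], [2] is

$$
\begin{aligned}
\psi_{k,i}&=w_{k,i-1}-\mu\big(\nabla J_k(w_{k,i-1})-s_{k,i}\big),\\
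w_{k,i}&=\psi_{k,i}-\mu\eta\sum_\ell a_{k\ell}(\psi_{k,i}-\psi_{\ell,i}),
\end{aligned}\tag{2}
$$

where $s_{k,i}$ is the gradient noise. We place the common task at the origin and define

$$
\mathrm{MSD}_k(\eta)=\lim_{i\to\infty}\mathbb E\|w_{k,i}\|^2,\qquad \mathrm{MSD}(\eta)=\frac1N\sum_k\mathrm{MSD}_k(\eta).
$$

Under the assumptions below, these limits exist for small $\mu$, because (2) is then a contraction driven by i.i.d. noise.

### B. Summary of main results

Define the worst-case cooperation loss

$$
\Gamma(M,\kappa)=\sup_{\text{graphs},\ \eta\geq 0}\ \lim_{\mu\to0}\ \sup_{\{J_k\}}\ \frac{\mathrm{MSD}(\eta)}{\mathrm{MSD}(0)},
$$

where the costs and the noise satisfy Assumptions 1–3 below. Let $\Gamma_{\rm even}$ be the same quantity for even costs. We prove that

$$
\boxed{\ \Gamma(M,\kappa)\asymp\min\{M^2,\kappa\},\qquad \Gamma_{\rm even}(M,\kappa)\asymp\min\{M^2,\kappa^{2/3}\}\ }\tag{3}
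$$

where $\asymp$ hides universal constants. For quadratic costs, the corresponding quantity equals one.

Section V then gives the best absolute guarantee under the same assumptions. It is determined by a system of $N$ scalar equations on the graph.

### C. Modeling assumptions

**Assumption 1 (Costs).** Each $J_k$ is $\nu$-strongly convex and has a $\delta$-Lipschitz gradient. We set $\kappa=\delta/\nu$.

**Assumption 2 (Common task).** Each $J_k$ is minimized at the origin, and $J_k(0)=0$.

**Assumption 3 (Gradient noise).** The $s_{k,i}$ are independent over $k$ and $i$, with law $\mathcal N(0,\sigma^2I_M)$ and $\sigma>0$.

Assumption 2 is the most favorable case for the smoothness prior, since the minimizer of $U$ equals the true task vector for every $\eta$.

## III. Long-term network model

### A. The Gibbs model and its accuracy

Let $T=\mu\sigma^2/2$. Let $\pi$ be the probability law on $\mathbb{R}^{NM}$ with density proportional to $e^{-U/T}$. As in [1], primes mark the long-term model:

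$$
\mathrm{MSD}'_k(\eta)=\mathbb E_\pi\|w_k\|^2,\qquad \mathrm{MSD}'(\eta)=\frac1N\sum_k\mathrm{MSD}'_k(\eta).
$$

**Lemma 1 (Uniform accuracy).** Let Assumptions 1–3 hold. Put $\Lambda=\delta+\eta\lambda_N$ and suppose $\mu\le1/\Lambda$. Then

$$
\frac1N\sum_k\Big(\sqrt{\mathrm{MSD}_k}-\sqrt{\mathrm{MSD}'_k}\Big)^2\le\frac{16\Lambda^2}{\nu^2}\mu^2\sigma^2M, \tag{4}
$$

$$
\mathrm{MSD}'_k\ge \frac{TM}{\Lambda},\qquad \mathrm{MSD}'\le \frac{TM}{\nu}. \tag{5}
$$

Hence, for fixed $L,\eta,\nu,\delta$, we have $\mathrm{MSD}_k=(1+O(\sqrt\mu))\,\mathrm{MSD}_k'$, uniformly over the costs and the dimension.

*Proof.* See Appendix B. ∎

### B. Scaling and smoothing

The substitution $J_k(w)\mapsto J_k(\sqrt T\,w)/T$ preserves Assumptions 1 and 2 and reduces the model to $T=1$. By Lemma 1, $\Gamma$ and $\Gamma_{\rm even}$ are therefore suprema of $\mathrm{MSD}'(\eta)/\mathrm{MSD}'(0)$ at $T=1$.

The substitution leaves homogeneous costs unchanged. For such costs, $\mathrm{MSD}'$ is proportional to $\mu$ and is exactly the first-order MSD as defined in [1].

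Our examples are homogeneous and are not twice differentiable at the origin, so they do not contradict (1). They can, however, be smoothed. Convolve $J_k$ with a narrow, even, compactly supported smooth kernel, and subtract the tangent plane at the origin. This preserves Assumptions 1 and 2 and evenness, and it makes the Hessian Lipschitz. By dominated convergence, $\mathrm{MSD}'_k$ changes arbitrarily little.

All suprema in this paper are thus unchanged if the costs must also satisfy the hypotheses of [1]. The nearly extremal costs then depend on $\mu$. In particular, no step-size threshold that ignores the Lipschitz constant of the Hessians can make (1) uniformly accurate.

## IV. Multitask learning loss

### A. Upper bounds

**Theorem 1 (Largest possible loss).** Under Assumptions 1–3, the following hold on every graph and for every $\eta\ge0$.

(a) The network satisfies $\mathrm{MSD}'(\eta)\le\min\{CM^2,\kappa\}\,\mathrm{MSD}'(0)$.

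(b) If all costs are even, then every agent satisfies

$$
\mathrm{MSD}'_k(\eta)\le C\min\{M^2,\kappa^{2/3}\}\,\mathrm{MSD}'_k(0).
$$

If in addition $M=1$, then $\mathrm{MSD}'_k(\eta)\le\mathrm{MSD}'_k(0)$.

*Proof.* See Appendix C. ∎

### B. Matching examples

Let $M=2n+1$. Write $w=(x,y)$, with $x\in\mathbb{R}$ and $y=(y',y'')\in\mathbb{R}^n\times\mathbb{R}^n$. Fix $\epsilon=10^{-5}$ and define

$$
q(y)=\tfrac12\|y'\|^2+\|y''\|^2,\qquad
\Theta(t,y)=\frac{\|y'\|^2-1.9\|y''\|^2}{\sqrt{t^2+\|y\|^2}},\qquad
g(t,y)=t+\epsilon\,\Theta(t,y),
$$

with $\Theta(0,0)=0$. Introduce the penalties

$$
P_1(w)=\tfrac12\,g(\|w\|/n,\,y)_+^2,\qquad P_2(w)=\tfrac12\,g(x/n,\,y)_-^2,
$$

and the costs

$$
J^{\rm a}(w)=\frac{x^2}{2n^2}+q(y)+P_1(w)+P_2(w),\qquad
J^{\rm e}(w)=\frac{x^2}{2n^3}+q(y)+P_1(w). \tag{6}
$$

Both costs are homogeneous, and $J^{\rm e}$ is even.

**Theorem 2 (Loss among identical agents).** There are universal constants $n_0$ and $\delta_0$ such that the following holds for $n\ge n_0$. The costs $J^{\rm a}$ and $J^{\rm e}$ satisfy Assumptions 1 and 2 with $\delta=\delta_0$, and with $\nu=n^{-2}$ and $\nu=n^{-3}$, respectively. Let Assumption 3 hold, and consider either of two networks:

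(a) any connected graph whose degrees all equal $d>0$, with $J_k=J^{\rm a}$ for all $k$;

(b) two agents joined by an edge of weight $d$, with $J_1=J_2=J^{\rm e}$.

In both cases,

$$
\mathrm{MSD}'(0)\le CTn,\qquad \mathrm{MSD}'(1/d)\ge cTn^3,\qquad \lim_{\eta\to\infty}\mathrm{MSD}'(\eta)=\frac{\mathrm{MSD}'(0)}N. \tag{7}
$$

*Proof.* See Appendix D. ∎

The construction exploits the graph filter in (1). The blocks $y'$ and $y''$ have curvatures close to $1$ and $2$, so their energies are close to the ratio $2:1$ at both ends of the range of $\eta$. In between, the filter attenuates $y'$ more than $y''$, and $\Theta$ changes sign.

While $\Theta>0$, the penalty $P_1$ is active and holds the weakly curved coordinate $x$ within $O(\sqrt{Tn})$ of the origin. When $\Theta<0$, this restraint disappears, and under $J^{\rm e}$ the coordinate spreads over a range $n$ times larger. Under $J^{\rm a}$, the penalty $P_2$ pushes it the same distance, which requires a smaller condition number.

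**Corollary 1 (Sharp orders).** The estimates (3) hold for all $M\ge1$ and $\kappa\ge1$.

*Proof.* The upper bounds follow from Theorem 1. For the lower bounds, take the largest integer $n\geq 0$ with $2n+1\le M$ and $\delta_0n^2\le\kappa$. In the even case, require $\delta_0n^3\le\kappa$ instead. Then $(n+1)^2$ is at least a constant times the claimed order.

If $n<n_0$, the ratio one at $\eta=0$ suffices. Otherwise, place $\lfloor M/(2n+1)\rfloor$ copies of the cost (6) on disjoint groups of coordinates, and place $\frac12\|\cdot\|^2$ on the remaining coordinates. The law $\pi$ factorizes over the groups, and the remaining coordinates add at most $2nT$ to $\mathrm{MSD}'(0)$. By (7), two such agents have loss at least $cn^2$. Multiplying the costs and $\eta$ by a common constant gives any prescribed $\delta$. ∎

## V. Worst-case mean-square-error performance

We next ask what regularization guarantees in absolute terms. Suppose $\kappa>1$, and put $\bar h=(\delta+\nu)/2$ and $\Delta=(\delta-\nu)/2$. For a curvature profile $h\in[\nu,\delta]^N$, define

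$$
G=(\mathrm{diag}(h)+\eta L)^{-1},\qquad b_k=(h_k-\nu)(\delta-h_k)G_{kk}.
$$

Let $r\in\mathbb{R}^N$ solve

$$
[(\bar hI_N+\eta L)\,r]_k=\sqrt{\Delta^2r_k^2+b_k},\qquad k=1,\dots,N. \tag{8}
$$

Appendix E shows that the solution is unique, nonnegative, and continuous in $h$.

**Theorem 3 (Exact worst case on every graph).** Let Assumptions 1–3 hold with $\kappa>1$. Fix a graph and $\eta\ge0$.

(a) For every $M$ and all costs, there is a profile $h\in[\nu,\delta]^N$ such that $\mathrm{MSD}'_k\le TM(G_{kk}+r_k^2)$ for all $k$.

(b) For every $h\in(\nu,\delta)^N$, there are homogeneous costs in each dimension $M\ge2$ such that $\mathrm{MSD}'_k/(TM)\to G_{kk}+r_k^2$ for all $k$ as $M\to\infty$.

Consequently, for any weights $\omega_k\ge0$,

$$
\lim_{\mu\to0}\ \sup_{M,\{J_k\}}\ \frac{2}{\mu\sigma^2M}\sum_k\omega_k\,\mathrm{MSD}_k(\eta)=\max_{h\in[\nu,\delta]^N}\sum_k\omega_k\,(G_{kk}+r_k^2). \tag{9}
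$$

*Proof.* See Appendix E. ∎

The term $G_{kk}$ is the normalized error for quadratic costs with Hessians $h_kI_M$. The term $r_k^2$ is the part that linearization omits.

To gauge its size, take $h_k=\bar h$ and let $d_{\max}=\max_kd_k$. Then $G_{kk}\ge1/(\bar h+\eta d_{\max})$. Evaluating (8) at the smallest entry of $r$ gives $\nu\delta\min_kr_k^2\ge\min_kb_k$. Therefore

$$
G_{kk}+r_k^2\ge\frac{\bar h^2}{\nu\delta(\bar h+\eta d_{\max})}\ge\frac1{4\nu}\qquad\text{whenever }\eta d_{\max}\le\frac\delta2 .
$$

The non-cooperative worst case is $1/\nu$, so in this range no topology improves the guarantee by more than a factor of four. For comparison, on the unweighted complete graph with $\eta d_{\max}=\delta/2$, quadratic costs give at most $(1/N+2/\kappa)/\nu$.

## VI. Conclusion

Smoothness of the tasks over the graph does not by itself make regularization safe. Under isotropic Gaussian gradient noise and small step-sizes, identical agents can lose a factor of order $\min\{M^2,\kappa\}$. With even costs, they can lose a factor of order $\min\{M^2,\kappa^{2/3}\}$. These orders cannot be exceeded when the agents share a task.

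The examples are worst-case constructions, and their unoptimized constants make the loss visible only for very large $M$ and $\kappa$. They show that intermediate values of $\eta$ can be harmful, but not that every value is. We have not treated noise that depends on the agent or on the iterate.

## Appendix A. Auxiliary results

We use the following published facts.

**F1 (Prékopa; see [13]).** Marginals of log-concave functions are log-concave.

**F2 (Borell; see [13]).** Let $X$ be a log-concave random vector and $s^2=\mathbb E\|X\|^2$. Then $\mathbb P(\|X\|\ge ts)\le Ce^{-t/C}$ for all $t$, and $s\le C\,\mathbb E\|X\|$.

**F3 (Strong log-concavity [14], [15]).** Let $\gamma\propto e^{-V}$, with $V$ $\alpha$-strongly convex. Then:

- $\mathrm{Cov}(\gamma)\le\alpha^{-1}I$.
- Every 1-Lipschitz $f$ satisfies $\gamma(f\le\mathbb E_\gamma f-t)\le e^{-\alpha t^2/2}$ for $t\geq 0$.
- If $\rho$ has a positive $C^1$ density with respect to $\gamma$, there is a coupling of $X\sim\rho$ and $Y\sim\gamma$ with

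$$
\mathbb E\|X-Y\|^2\le\alpha^{-2}\,\mathbb E_\rho\big\|\nabla\log(d\rho/d\gamma)\big\|^2. \tag{10}
$$

**F4 (Slicing theorem [12], with Ball's reduction [16]).** Every even log-concave probability density $p$ on $\mathbb{R}^j$ satisfies $p(0)\,(\det\mathrm{Cov}(p))^{1/2}\le C^j$.

We also use integration by parts. For Lipschitz $\varphi:\mathbb{R}^{NM}\to\mathbb{R}^M$,

$$
\mathbb E_\pi[\varphi^\top\nabla_{w_k}U]=T\,\mathbb E_\pi[\mathrm{div}_{w_k}\varphi]. \tag{11}
$$

Hessians of functions with Lipschitz gradients are understood almost everywhere. Since $J_k(w)\le w^\top\nabla J_k(w)$, identity (11) gives

$$
\sum_k\mathbb E_\pi J_k(w_k)\le\sum_k\mathbb E_\pi[w_k^\top\nabla J_k(w_k)]\le\mathbb E_\pi[W^\top\nabla U]=TNM. \tag{12}
$$

In Appendices C–E we take $T=1$, as Section III-B permits.

## Appendix B. Proof of Lemma 1

The upper bound in (5) follows from (12) and strong convexity. By (11), we have $\mathbb E_\pi[w_k^\top\nabla_{w_k}U]=TM$ and $\mathbb E_\pi\|\nabla_{w_k}U\|^2\le T\Lambda M$. Cauchy–Schwarz then gives the lower bound.

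Let $u(W)=\mathrm{col}\{\nabla J_k(w_k)\}$ and $s_i=\mathrm{col}\{s_{k,i}\}$. One iteration of (2) is the map

$$
\begin{aligned}
\Phi_i(W)&=(I-\mu\eta\mathcal L)(W-\mu u(W)+\mu s_i)\\
&=W-\mu\nabla U(W)+\mu s_i+\mu^2\eta\mathcal L\,(u(W)-s_i).
\end{aligned}
$$

The first form shows that $\Phi_i$ is $(1-\mu\nu)$-Lipschitz.

Let $X_t$ be the stationary solution of $dX_t=-\nabla U(X_t)\,dt+\sqrt{2T}\,dB_t$, whose law is $\pi$. Realize the gradient noise as $\mu s_i=\sqrt{2T}\,(B_{i\mu}-B_{(i-1)\mu})$. Write $\|\cdot\|_2$ for the root-mean-square norm, and put $\zeta=\sigma\sqrt{NM}=\|s_i\|_2$.

Co-coercivity gives $\|\nabla U\|^2\le\Lambda W^\top\nabla U$ and $\|u\|^2\le\delta W^\top u$. By (12), both $\|\nabla U(X_t)\|_2$ and $\|u(X_t)\|_2$ are at most $\zeta$. Hence $\|X_t-X_{(i-1)\mu}\|_2\le2\mu\zeta$ for $t\in[(i-1)\mu,i\mu]$. The second form of $\Phi_i$ now gives

$$
\|X_{i\mu}-\Phi_i(X_{(i-1)\mu})\|_2\le2\Lambda\mu^2\zeta+2\eta\lambda_N\mu^2\zeta\le4\Lambda\mu^2\zeta .
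$$

By contraction, the iterates $W_i$ of (2) satisfy $\limsup_i\|W_i-X_{i\mu}\|_2\le4\Lambda\mu\zeta/\nu$. The triangle inequality at each agent yields (4).

## Appendix C. Proof of Theorem 1

Write $D_k=\mathrm{MSD}'_k(\eta)$ and $s_k^2=\mathrm{MSD}'_k(0)$. Let $\pi_k^0\propto e^{-J_k}$ be the non-cooperative law. By (5) at $\eta=0$,

$$
s_k^2\ge M/\delta. \tag{13}
$$

### Part (a)

The factor $\kappa$ follows from (5) and (13). For the factor $M^2$, we first show that

$$
\|w\|\le Cs_k\,(M+J_k(w))\qquad\text{for all }w\in\mathbb{R}^M. \tag{14}
$$

By convexity and nonnegativity,

$$
J_k\big(\tfrac12(w+z)\big)\le\tfrac12J_k(w)+J_k(z). \tag{15}
$$

Let $B$ be the centered ball of radius $2s_k$, so that $\pi_k^0(B)\ge3/4$. By (15), the set $\frac12(w+B)$ has $\pi^0_k$-measure at least $\frac34\,2^{-M}e^{-J_k(w)/2}$. All its points have norm at least $\|w\|/2-s_k$. Comparing with the tail bound in F2 proves (14).

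Next, apply (11) with $\varphi=w_k$. Since $w_k^\top(w_k-w_\ell)\ge\frac12(\|w_k\|^2-\|w_\ell\|^2)$, we obtain

$$
\mathbb E_\pi J_k(w_k)+\frac\eta2\sum_\ell a_{k\ell}(D_k-D_\ell)\le M .
$$

Multiply by $D_k$ and sum over $k$. Because $L$ is positive semidefinite,

$$
\sum_kD_k\,\mathbb E_\pi J_k(w_k)\le M\sum_kD_k .
$$

By F1, F2, and (14), we have $\sqrt{D_k}\le Cs_k(M+\mathbb E_\pi J_k(w_k))$. Thus $\sum_kD_k^{3/2}/s_k\le CM\sum_kD_k$. Hölder's inequality gives

$$
\sum_kD_k\le\Big(\sum_k\frac{D_k^{3/2}}{s_k}\Big)^{2/3}\Big(\sum_ks_k^2\Big)^{1/3}\le\Big(CM\sum_kD_k\Big)^{2/3}\Big(\sum_ks_k^2\Big)^{1/3}.
$$

Hence $\sum_kD_k\le CM^2\sum_ks_k^2$.

### Part (b)

Fix $k$. The marginal $\pi_k$ of $w_k$ has density proportional to $e^{-J_k}\phi$, where $\phi$ is smooth, positive, and even. It is log-concave by F1. Hence $\phi$ is nonincreasing along rays from the origin.

If $M=1$, then $w^2$ and $\phi(w)$ are oppositely monotone functions of $|w|$. Their covariance under $\pi_k^0$ is therefore nonpositive, which gives $D_k\le s_k^2$.

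For general $M$, we have $w^\top\nabla\log\phi(w)\le0$. Integration by parts under $\pi_k$ gives $\mathbb E_{\pi_k}J_k\le M$. The convex set $K=\{J_k\le2M\}$ thus satisfies $\pi_k(K)\ge1/2$.

Let $\xi_1\ge\dots\ge\xi_M$ be the eigenvalues of $\mathrm{Cov}(\pi_k)$. Since $\pi_k$ is centered, they sum to $D_k$. We claim that

$$
\xi_j\le CM^2s_k^2/j^3. \tag{16}
$$

Let $E$ be the span of the first $j$ eigenvectors, and let $\Pi$ be the orthogonal projection onto $E$. Let $p$ and $p_0$ be the densities of the projections of $\pi_k$ and $\pi_k^0$. Both are even and log-concave, so both peak at the origin. We bound the $j$-dimensional volume $|\Pi K|$ from both sides.

*Lower bound.* We have $p(0)\,|\Pi K|\ge\pi_k(K)\geq 1/2$ and $\det\mathrm{Cov}(p)\ge\xi_j^{\,j}$. By F4,

$$
|\Pi K|^{1/j}\ge c\sqrt{\xi_j}. \tag{17}
$$

*Upper bound.* Let $w\in K$. Integrating $e^{-J_k((w+z)/2)}$ over $z\in E^\perp$ and using (15) gives

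$$
p_0(\Pi w/2)\ge(2e)^{-M}p_0(0).
$$

By log-concavity, $p_0\ge(2e)^{-j}p_0(0)$ on the set $\frac{j}{2M}\Pi K$. Since $p_0$ has total mass one,

$$
|\Pi K|^{1/j}\le\frac{4eM}{j}\,p_0(0)^{-1/j}.
$$

The entropy of $p_0$ is at least $-\log p_0(0)$. It is also at most the Gaussian value $\frac j2\log(2\pi es_k^2/j)$. Therefore $|\Pi K|^{1/j}\le CMs_kj^{-3/2}$. Together with (17), this proves (16).

Summing (16) gives $D_k\le CM^2s_k^2$. By F3, we also have $\xi_j\le1/\nu$, so

$$
D_k\le\int_0^\infty\min\Big\{\frac1\nu,\frac{CM^2s_k^2}{t^3}\Big\}dt\le C\Big(\frac M\nu\Big)^{2/3}s_k^{2/3}\le C\kappa^{2/3}s_k^2 .
$$

The last step uses (13).

## Appendix D. Proof of Theorem 2

Let $J$ denote either cost in (6), and let $P$ denote the sum of its penalties. Put $\theta(y)=\Theta(0,y)$. Throughout, $n$ exceeds a sufficiently large universal constant.

**Step 1: Curvature bounds.** With $v=(t,y)$, we have $\Theta=v^\top Qv/\|v\|$ for a symmetric $Q$ with $\|Q\|\le2$. Differentiation gives

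$$
|\Theta|\le2\|v\|,\qquad\|\nabla\Theta\|\le6,\qquad\|\nabla^2\Theta\|\le20/\|v\| .
$$

It follows that

$$
\tfrac12\le\partial_tg\le\tfrac32,\qquad|g(t,y)-\epsilon\theta(y)|\le\tfrac32|t|. \tag{18}
$$

It also follows that the Hessian of $g^2/2$ differs from that of $t^2/2$ by at most $1/4$ in norm.

Consider $F_\pm(t,y)=\frac12g(t,y)_\pm^2+\frac18\|y\|^2$. These functions have Lipschitz gradients and almost everywhere positive semidefinite Hessians, so they are convex. Moreover, $F_+$ is nondecreasing in $t$. Hence $F_+(\|w\|/n,y)$ and $F_-(x/n,y)$ are convex in $w$. Since $q-\frac12\|y\|^2$ is convex,

$$
J(w)-\tfrac\nu2x^2-\tfrac14\|y\|^2\quad\text{is convex}, \tag{19}
$$

with $\nu$ as in the theorem.

By the chain rule, the Hessian of $J$ is bounded by a universal constant $\delta_0$. The only term that needs comment is $g_+\,\partial_tg\,\nabla^2(\|w\|/n)$. It is bounded because $g_+\le C\|w\|$ and the Hessian of $\|w\|$ has norm $1/\|w\|$. Finally, $J\ge0=J(0)$.

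**Step 2: The sign of $\theta$.** Let $\gamma$ be the Gaussian law of $Y=\mathrm{col}\{y_k\}$ obtained by deleting the penalties from $U$. Its potential is 1-strongly convex. The $Y$-marginal $\rho$ of $\pi$ satisfies

$$
\nabla_{y_k}\log(d\rho/d\gamma)=-\mathbb E_\pi[\nabla_yP(w_k)\mid Y].
$$

For $n\ge1/\epsilon$, each penalty satisfies $\|\nabla_yP_j\|\le8\epsilon\sqrt{2P_j}$. Hence $\|\nabla_yP\|^2\le256\epsilon^2J$. By (10) and (12), there is a coupling with $\mathrm{col}\{z_k\}\sim\gamma$ such that

$$
\frac1N\sum_k\mathbb E\|y_k-z_k\|^2\le256\epsilon^2M\le(28\epsilon)^2n. \tag{20}
$$

The coordinates of $z_k=(z_k',z_k'')$ are independent centered Gaussians. Their variances in the two blocks are

$$
\alpha_k=[(I+\eta L)^{-1}]_{kk}\le1,\qquad\beta_k=[(2I+\eta L)^{-1}]_{kk}\le\tfrac12 .
$$

The function $\theta$ is 6-Lipschitz and depends only on the two block norms. In mean, these norms deviate from $\sqrt{n\alpha_k}$ and $\sqrt{n\beta_k}$ by at most $C$. Thus

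$$
\mathbb E|\theta(z_k)-\tau_k\sqrt n|\le C,\qquad\tau_k=\frac{\alpha_k-1.9\beta_k}{\sqrt{\alpha_k+\beta_k}}. \tag{21}
$$

Since $6\cdot28\epsilon<1/500$, inequalities (20) and (21) give

$$
\frac1N\sum_k\mathbb E_\pi|\theta(y_k)-\tau_k\sqrt n|\le\frac{\sqrt n}{500}. \tag{22}
$$

At $\eta=0$, we have $\tau_k=0.05/\sqrt{1.5}>1/40$.

At $\eta=1/d$, the matrix $\eta L$ has unit diagonal and spectrum in $[0,2]$. Hence

$$
2(2I+\eta L)^{-1}-(I+\eta L)^{-1}=\eta L\,(I+\eta L)^{-1}(2I+\eta L)^{-1}\ge\eta L/12 .
$$

So $2\beta_k-\alpha_k\ge1/12$. This gives $\alpha_k-1.9\beta_k\le-1/30$, and therefore $\tau_k<-1/40$.

**Step 3: The non-cooperative mode.** Let $\eta=0$ and consider one agent. By (22), $\mathbb E\,\theta(y)\ge0.023\sqrt n$. By (19) and F1, the marginal of $y$ has a $\frac12$-strongly convex potential. By F3, the event $\mathcal A=\{\theta(y)\ge\sqrt n/50\}$ fails with probability at most $e^{-cn}$.

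On $\mathcal A$, we have $g(t,y)\ge\epsilon\sqrt n/50$ for all $t\ge0$. Thus $P_2$ vanishes for $x\ge0$. Since $P_2$ is always nonincreasing in $x$, we get $x\,\partial_xP_2\ge0$. Using (18) for $P_1$, we conclude that on $\mathcal A$,

$$
x\,\partial_xJ\ge x\,\partial_xP_1\ge\frac{\epsilon}{100\sqrt n}\,\frac{x^2}{\|w\|}.
$$

Integration by parts in $x$ gives $\mathbb E[x\,\partial_xJ\mid y]=1$. Hence $\mathbb E[1_{\mathcal A}\,x^2/\|w\|]\le C\sqrt n$.

Now $\|w\|\le x^2/\|w\|+\|y\|$. By (12), $\mathbb E\|y\|^2\le2M$ and $\mathbb E\|w\|^2\le Mn^3$. Therefore

$$
\mathbb E\|w\|\le C\sqrt n+\sqrt{2M}+\sqrt{e^{-cn}Mn^3}\le C\sqrt n .
$$

By F2, $\mathrm{MSD}'(0)\le Cn$.

**Step 4: The multitask mode for $J^{\rm a}$.** Let $\eta=1/d$. Since $\mathbb E_\pi\nabla U=0$ and the columns of $L$ sum to zero,

$$
\sum_k\mathbb E_\pi\,\partial_xJ^{\rm a}(w_k)=0. \tag{23}
$$

By (18),

$$
n\,\partial_xP_1\le\tfrac32\epsilon\,\theta_++\tfrac94|x|/n,\qquad n\,\partial_xP_2\le-\tfrac12\epsilon\,\theta_-+\tfrac34|x|/n .
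$$

Hence $n\,\partial_xJ^{\rm a}\le4|x|/n+\epsilon\chi(\theta(y))$, where $\chi(\theta)=\frac32\theta_+-\frac12\theta_-$.

The function $\chi$ is $\frac32$-Lipschitz, and $\chi(\tau_k\sqrt n)\le-\sqrt n/80$. From (22) and (23),

$$
\frac4{nN}\sum_k\mathbb E_\pi|x_k|\ge\epsilon\sqrt n\Big(\frac1{80}-\frac3{1000}\Big).
$$

Jensen's inequality gives $\mathrm{MSD}'(1/d)\ge cn^3$.

**Step 5: The multitask mode for $J^{\rm e}$.** Let $N=2$ and $\eta=1/d$. Let $\tilde\gamma$ be the Gaussian law of $W$ obtained by deleting $P_1$. Under $\tilde\gamma$, the pair $(x_1,x_2)$ is independent of $Y$. The average $(x_1+x_2)/2$ has variance $n^3/2$, and $x_1-x_2$ has variance at most one.

Let $\mathcal B$ be the event that, for $k=1,2$,

$$
\theta(y_k)\le-\frac{\sqrt n}{50},\qquad\|y_k\|\le2\sqrt n,\qquad\frac{\epsilon n^{3/2}}{200}\le x_k\le\frac{\epsilon n^{3/2}}{100}.
$$

By (21) and the law of large numbers, the first two conditions hold with probability tending to one. The probability of the third tends to a positive constant. So $\tilde\gamma(\mathcal B)\ge c$.

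On $\mathcal B$, inequality (18) gives

$$
g(\|w_k\|/n,y_k)\le-\epsilon\sqrt n/200+3/\sqrt n<0,
$$

so the penalties of both agents vanish. The density $d\pi/d\tilde\gamma$ equals $e^{-P_1(w_1)-P_1(w_2)}$ divided by a number that is at most one. Hence $\pi(\mathcal B)\ge\tilde\gamma(\mathcal B)\geq c$, and $\mathrm{MSD}'(1/d)\ge cn^3$.

**Step 6: The single-task mode.** Write $W=\mathbb 1_N\otimes\bar w+\eta^{-1/2}Z$, with $Z$ orthogonal to the consensus subspace. By dominated convergence, as $\eta\to\infty$, $\mathrm{MSD}'(\eta)$ tends to the second moment of the law proportional to $e^{-NJ(\bar w)}$. By homogeneity, this moment equals $\mathrm{MSD}'(0)/N$.

## Appendix E. Proof of Theorem 3

The matrix $R=(\bar hI+\eta L)^{-1}$ has nonnegative entries and row sums $1/\bar h$. Hence the map

$$
\Psi(r)=R\,\mathrm{col}\Big\{\sqrt{\Delta^2r_k^2+b_k}\Big\}
$$

contracts the maximum norm by the factor $\Delta/\bar h<1$. It also preserves order on nonnegative vectors. Its fixed point is the unique solution of (8), and this solution is nonnegative and continuous in $h$. Thus (9) follows from (a), (b), and Lemma 1.

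### Part (a)

For random vectors in $\mathbb{R}^M$, use the inner product $\langle a,a'\rangle=\mathbb E_\pi[a^\top a']/M$, with norm $|\cdot|$. Matrices of size $N\times N$ act on $N$-tuples of such vectors.

Let $u_k=\nabla J_k(w_k)$ and $p=u+\eta Lw=\nabla U$. Choose

$$
h_k=\frac1M\,\mathbb E_\pi\mathrm{Tr}\,\nabla^2J_k(w_k)\in[\nu,\delta].
$$

By (11),

$$
\langle p_k,w_\ell\rangle=1_{k=\ell},\qquad\langle p_k,u_\ell\rangle=h_k1_{k=\ell},\qquad\langle p_k,p_\ell\rangle=[G^{-1}]_{k\ell}.
$$

As in the proof of the Cramér–Rao bound, set $z=Gp$ and $v=w-z$. Every $z_k$ is orthogonal to every $v_\ell$, and $|z_k|^2=G_{kk}$. Hence $|w_k|^2=G_{kk}+|v_k|^2$.

Put $f=(\bar hI+\eta L)v$. Since $u=\mathrm{diag}(h)z-\eta Lv$, we have

$$
u_k-\bar hw_k=(h_k-\bar h)z_k-f_k .
$$

Assumptions 1 and 2 imply $|u_k-\bar hw_k|\le\Delta|w_k|$. Squaring and using orthogonality gives

$$
|f_k|^2\le\Delta^2|v_k|^2+b_k .
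$$

Since $v=Rf$, the vector $a=\mathrm{col}\{|v_k|\}$ satisfies $a\le\Psi(a)$ entrywise. Iterating $\Psi$ gives $a\le r$, which proves (a).

### Part (b)

Fix a unit vector $e_1$. Put $\varrho_k=\sqrt{\Delta^2r_k^2+b_k}>0$, and define the circular cone

$$
K_k=\{xe_1+y:\ y\perp e_1,\ \|y\|\le t_kx\},\qquad t_k=\frac{(\delta-h_k)\sqrt{G_{kk}}}{\varrho_k+\Delta r_k}.
$$

The cost

$$
J_k(w)=\frac\nu2\|w\|^2+\frac{\delta-\nu}2\,\mathrm{dist}(w,K_k)^2
$$

is homogeneous and satisfies Assumptions 1 and 2.

Let $y\perp e_1$ with $\|y\|^2=G_{kk}$, and decompose

$$
(\delta-\nu)(r_ke_1+y)=\big[(\Delta r_k+\varrho_k)e_1+(\delta-h_k)y\big]+\big[(\Delta r_k-\varrho_k)e_1+(h_k-\nu)y\big].
$$

The first bracket lies in $K_k$. The second lies in the polar cone, because $\varrho_k-\Delta r_k=t_k(h_k-\nu)\|y\|$. The two brackets are orthogonal. By Moreau's decomposition, the first is the projection of the left side onto $K_k$. Using (8), we obtain

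$$
\nabla J_k(r_ke_1+y)=(\bar hr_k-\varrho_k)e_1+h_ky=-\eta[Lr]_k\,e_1+h_ky. \tag{24}
$$

Let $\gamma$ be the law of $w_k=\sqrt M\,r_ke_1+z_k$, where $\mathrm{col}\{z_k\}\sim\mathcal N(0,G\otimes I_M)$. Then

$$
\nabla_{w_k}\log(d\gamma/d\pi)=\nabla J_k(w_k)+\sqrt M\,\eta[Lr]_k\,e_1-h_kz_k .
$$

The right side is a $(\delta-\nu)$-Lipschitz function of $z_k$. By (24) and homogeneity, it vanishes on the sphere $\{z\perp e_1:\|z\|^2=MG_{kk}\}$.

Let $z_k^\perp$ be the component of $z_k$ orthogonal to $e_1$. The mean-square distance from $z_k$ to this sphere is at most

$$
G_{kk}+\frac{\mathbb E\big(\|z_k^\perp\|^2-MG_{kk}\big)^2}{MG_{kk}}\le3G_{kk}.
$$

Apply (10) with $\pi$ as the reference law. The laws $\gamma$ and $\pi$ can then be coupled with mean-square distance at most $3(\kappa-1)^2\,\mathrm{Tr}\,G$, which does not depend on $M$. Therefore

$$
\sqrt{\mathrm{MSD}'_k}=\sqrt{M(G_{kk}+r_k^2)}+O(1)\qquad\text{as }M\to\infty,
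$$

which proves (b).

## References

[1] R. Nassif, S. Vlaski, C. Richard, and A. H. Sayed, "Learning over multitask graphs – Part II: Performance analysis," arXiv:1805.08547.

[2] R. Nassif, S. Vlaski, C. Richard, and A. H. Sayed, "Learning over multitask graphs – Part I: Stability analysis," *IEEE Open J. Signal Process.*, 2020.

[3] R. Nassif, S. Vlaski, C. Richard, J. Chen, and A. H. Sayed, "Multitask learning over graphs: An approach for distributed, streaming machine learning," *IEEE Signal Process. Mag.*, 2020.

[4] T. Vogels, H. Hendrikx, and M. Jaggi, "Beyond spectral gap: The role of the topology in decentralized learning," in *Proc. NeurIPS*, 2022.

[5] Y. Takezawa, A. Koloskova, and S. U. Stich, "Improved convergence analysis of topology dependence in decentralized SGD," arXiv:2606.09154, 2026.

[6] L. Versini, P. Mangold, and A. Dieuleveut, "Tight analysis of decentralized SGD: A Markov chain perspective," arXiv:2601.07021, 2026.

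[7] B. Woodworth et al., "Is local SGD better than minibatch SGD?" in *Proc. ICML*, 2020.

[8] M. Glasgow, H. Yuan, and T. Ma, "Sharp bounds for federated averaging (local SGD) and continuous perspective," in *Proc. AISTATS*, 2022.

[9] A. Durmus and É. Moulines, "High-dimensional Bayesian inference via the unadjusted Langevin algorithm," *Bernoulli*, 2019.

[10] F. Barthe and B. Klartag, "Spectral gaps, symmetries and log-concave perturbations," *Bull. Hellenic Math. Soc.*, 2020.

[11] R. Kannan, L. Lovász, and M. Simonovits, "Isoperimetric problems for convex bodies and a localization lemma," *Discrete Comput. Geom.*, 1995.

[12] B. Klartag and J. Lehec, "Affirmative resolution of Bourgain's slicing problem using Guan's bound," *Geom. Funct. Anal.*, 2025.

[13] S. Brazitikos, A. Giannopoulos, P. Valettas, and B.-H. Vritsiou, *Geometry of Isotropic Convex Bodies*, American Mathematical Society, 2014.

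[14] D. Bakry, I. Gentil, and M. Ledoux, *Analysis and Geometry of Markov Diffusion Operators*, Springer, 2014.

[15] F. Otto and C. Villani, "Generalization of an inequality by Talagrand and links with the logarithmic Sobolev inequality," *J. Funct. Anal.*, 2000.

[16] K. Ball, "Logarithmically concave functions and sections of convex sets in $\mathbb{R}^n$," *Studia Math.*, 1988.
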